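# RELAXATION BEYOND THE OSGOOD CONDITION FOR NONLINEAR EVOLUTION CONTROL SYSTEMS WITH A RESTORING PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonconvex optimal control problem for a monotone evolution equation on an evolution triple with compact embedding. The control constraint is bounded and state dependent, and the relaxed states are bounded a priori. Gasiński and Papageorgiou proved that the convex relaxation is admissible for locally Lipschitz data. We allow the dynamics any modulus of continuity $\omega$ in the state, and the cost need only be uniformly continuous on bounded sets. We prove admissibility if either $\omega$ satisfies the Osgood condition or the system is restoring: wherever convexification changes the problem, dissipation and control together dominate $\omega$. In the restoring, non-Osgood case, the terminal state can be matched exactly. For the heat equation with control operator $(-\Delta)^{-s}$, $s>0$, and control sets whose closed convex hulls are $L^2$-balls, the modulus $o(r^{s/(1+s)})$ suffices. A one-dimensional example shows that $O(r^{s/(1+s)})$ does not. For analogous distributed controls we also obtain admissible relaxation of the three-dimensional Navier–Stokes equations in the Leray–Hopf class.

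## 1. Introduction

Let $(X,H,X^*)$ be an evolution triple with compact embedding and let $A(t,\cdot)$ be monotone. This paper concerns the problem

$$
\begin{cases}
\displaystyle\int_0^b L(t,x(t),u(t))\,dt\to\inf=m,\\[1mm]
x'(t)+A(t,x(t))=g(t,x(t))+G(t,x(t))u(t)\quad\text{for a.a. }t\in T=[0,b],\\
x(0)=x_0,\qquad u(t)\in U(t,x(t))\quad\text{for a.a. }t\in T.
\end{cases}\tag{1.1}
$$

Neither $U(t,x)$ nor $L(t,x,\cdot)$ is assumed convex, so the infimum may not be attained, and one passes to a convexified problem. Such a relaxation is called *admissible* if:

(a) it contains all original state-control pairs;

(b) the original states are uniformly dense among the relaxed ones;

(c) it has an optimal pair and its value is $m$.

Gasiński–Papageorgiou [11, Theorem 3.5] proved admissibility when $g=0$, $U$ has weakly compact values, and $G$, $U$, $L$ satisfy Lipschitz conditions. Related theorems are due to Tolstonogov [19, 20]. For differential inclusions, the Lipschitz condition was replaced by a Kamke condition in Pianigiani [15] and Papageorgiou [14], and by one-sided Lipschitz conditions in Donchev [7] and Donchev–Farkhi–Mordukhovich [8]. All of these are conditions of uniqueness type. For a modulus of continuity $\omega$, they lead to the Osgood condition $\int_0^1dr/\omega(r)=\infty$. The example of Pliś [16] shows that continuity alone is not enough.

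The closest results without a uniqueness condition are those of De Blasi–Pianigiani [5, 6]. They treat ordinary and semilinear inclusions whose right-hand side is continuous and has nonempty interior in the state space, and they approximate the *internal* solutions by extremal ones.

We replace uniqueness by a different property. Consider

$$
D(t,x,u;z)=\langle A(t,x+z)-A(t,x),z\rangle+\sup_{v\in U(t,x)}\big(G(t,x)(u-v),z\big).\tag{1.2}
$$

This measures how strongly dissipation and control together can oppose a deviation $z$. Our hypothesis $H(D)$ requires $D/(|z|\omega(|z|))\to+\infty$ as $|z|\to0$. It is imposed only at those $(t,x,u)$ where convexification changes the problem, and no uniformity in $(t,x,u)$ is required.

Under the standing hypotheses of Section 2, Theorem 3.6 shows that the relaxation is admissible if $\omega$ is an Osgood modulus or if $H(D)$ holds. The first alternative contains [11, Theorem 3.5] and follows known lines. The second is our contribution. It permits nonlinear $A$ and compact velocity sets, covers every relaxed pair, and approximates the cost as well. For non-Osgood $\omega$ it also shows that the original and relaxed reachable sets are equal.

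Section 4 gives concrete cases. Suppose that the sets $\overline{\operatorname{conv}}\,U(t,x)$ are balls of a uniformly convex space.

- If $G(t,x)$ is onto $H$, then every modulus $\omega$ is allowed.
- If $A$ is strongly monotone with respect to a positive self-adjoint operator $\Lambda$, and the range of $G(t,x)$ contains $\operatorname{dom}\Lambda^s$ with $s>0$, then $\omega(r)=o(r^{s/(1+s)})$ is allowed.

We show that $o$ cannot be replaced by $O$ here. We also show that, for every concave non-Osgood modulus, some restriction on the control sets is necessary. In Section 5 we treat the three-dimensional Navier–Stokes equations with distributed controls of the same kind. Chattering controls for viscous flows were studied by Fattorini–Sritharan [9], but we know of no earlier density theorem that covers all Leray–Hopf solutions.

In the proof we chatter on most of a short time interval and use the remaining part to return *exactly* to the relaxed state. No error is then left to be amplified later. The chattering step follows [11]. The return step adapts the classical finite-time steering by a sign feedback (see Barbu [2]). The local pieces are assembled by a Vitali covering, as is customary for implicit equations (see Dacorogna–Marcellini [4]).

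## 2. Mathematical background and hypotheses

Throughout, $H$ is a separable Hilbert space with norm $|\cdot|$ and inner product $(\cdot,\cdot)$. The separable reflexive space $X$, with norm $\|\cdot\|$, is embedded densely and compactly in $H$, and $\langle\cdot,\cdot\rangle$ denotes duality. The control space $Y$ is a separable reflexive Banach space. We fix $2\le p<\infty$ and put $p'=p/(p-1)$.

For $I=[t_0,t_1]\subseteq T$, let
$$W_p(I)=\{x\in L^p(I;X):x'\in L^{p'}(I;X^*)\}.$$
This space is embedded continuously in $C(I;H)$ and compactly in $L^p(I;H)$. For $z\in W_p(I)$, the function $|z|^2$ is absolutely continuous with derivative $2\langle z',z\rangle$ (see Zeidler [21]).

For multifunctions we refer to Hu–Papageorgiou [13]. We write $h$ for the Hausdorff distance. A measurable multifunction with nonempty closed values in a separable Banach space $Z$ is the pointwise closure of a sequence of measurable selections (a Castaing representation). To obtain a selection satisfying a strict inequality, we take at each $t$ the first member of this sequence that satisfies it.

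The weak norm on $L^1(I;Z)$ is
$$\|f\|_{w,I}=\max_{t\in I}\Big\|\int_{t_0}^tf\Big\|_Z,\qquad \|f\|_w=\|f\|_{w,T}.$$
Suppose that $\{v_n\}$ is bounded in $L^\infty(I;Y)$ and tends to zero either in the weak norm or weakly in $L^2(I;Y)$. By density of step functions,

$$\int_I\langle q,v_n\rangle\,dt\to0\quad\text{for all }q\in L^1(I;Y^*).\tag{2.1}$$

We use two known results. The first follows by applying, on the cells of a fine partition, the fact that the Aumann integrals of $\Gamma$ and $\overline{\operatorname{conv}}\,\Gamma$ have the same closure (Hiai–Umegaki [12]; see also [13]). The second is due to Fryszkowski [10].

**Lemma 2.1.** *Let $\Gamma$ be a measurable, integrably bounded multifunction on $I$ with nonempty closed values in $Z$. Every measurable selection of $\overline{\operatorname{conv}}\,\Gamma$ is a $\|\cdot\|_{w,I}$-limit of measurable selections of $\Gamma$.*

**Lemma 2.2.** *A lower semicontinuous multifunction from a compact metric space into the nonempty closed decomposable subsets of $L^1(I;Y)$ has a continuous selection.*

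Here a set is decomposable if, together with $u$ and $v$, it contains $1_Eu+1_{I\setminus E}v$ for every measurable $E$.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We fix one and set
$$\Psi(r)=\int_0^r\frac{dy}{\omega(y)}\in[0,\infty].$$
We call $\omega$ an *Osgood modulus* if $\Psi(1)=\infty$.

The conditions in the following hypotheses are understood for a.a. $t\in T$.

**H(A):** $A:T\times X\to X^*$ is measurable in $t$, and hemicontinuous and monotone in $x$. There are $a_1\in L^{p'}(T)$ and $c_0,c_1>0$ such that
$$\|A(t,x)\|_*\le a_1(t)+c_1\|x\|^{p-1},\qquad\langle A(t,x),x\rangle\ge c_0\|x\|^p.$$

**H(G):** $g:T\times H\to H$ and $G:T\times H\to\mathcal L(Y;H)$ are such that $g(\cdot,x)$ and $G(\cdot,x)u$ are measurable. For every $R>0$ there are $a_R\in L^{p'}(T)$ and $k_R\in L^1(T)$ such that, for $|x|,|y|\le R$,
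$$|g(t,x)|+\|G(t,x)\|_{\mathcal L}\le a_R(t),$$
$$|g(t,x)-g(t,y)|+\|G(t,x)-G(t,y)\|_{\mathcal L}\le k_R(t)\,\omega(|x-y|).$$

**H(U):** For $x\in H$, the set $U(t,x)$ is a nonempty closed subset of a fixed ball $\{\|u\|_Y\le M\}$, and $U(\cdot,x)$ is measurable. For every $R>0$ there is $\vartheta_R\ge0$ such that
$$h(U(t,x),U(t,y))\le\vartheta_R\,\omega(|x-y|)\quad\text{for }|x|,|y|\le R.$$

**H(L):** $L:T\times H\times Y\to\mathbb R$ is measurable in $t$. On every bounded subset of $H\times Y$, the function $L(t,\cdot,\cdot)$ is uniformly continuous and $|L|$ is bounded by an integrable function of $t$.

Let $P\subseteq W_p(T)\times L^\infty(T;Y)$ be the set of pairs admissible for (1.1). Let $P_c$ be the corresponding set with $U$ replaced by $\overline{\operatorname{conv}}\,U$.

**H₀:** $x_0\in H$, $P_c\neq\emptyset$, and the states occurring in $P_c$ form a bounded subset of $C(T;H)$.

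We call these five conditions the *standing hypotheses*.

**Remark 2.3.** The setting of [11] is the case $g=0$, $\omega(r)=r$; there $H_0$ is part of [11, Proposition 3.1]. In general, $H_0$ holds for every $x_0\in H$ if $|g(t,x)|+\|G(t,x)\|_{\mathcal L}\le a(t)(1+|x|)$ with $a\in L^{p'}(T)$. Indeed, Gronwall's inequality gives a bound on the states that is also valid for the truncated systems of Section 3. Proposition 3.2 with $\varphi=-1$, whose proof does not use $H_0$, then supplies a pair.

Put $\hat L(t,x,u)=L(t,x,u)$ if $u\in U(t,x)$, and $\hat L(t,x,u)=+\infty$ otherwise. Let $\hat L^{**}$ be its second conjugate with respect to $u$. As in [11], the relaxed problem is

$$m_r=\inf\Big\{\int_0^b\hat L^{**}(t,x(t),u(t))\,dt:\ (x,u)\in P_c\Big\}.\tag{2.2}$$

Since $P\subseteq P_c$ and $\hat L^{**}\le\hat L$, we have $m_r\le m$.

Let $x\in X$ and $u\in\overline{\operatorname{conv}}\,U(t,x)$. Then both terms in (1.2) are nonnegative. We call $(t,x,u)$ *restoring* if

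$$\frac{D(t,x,u;z)}{|z|\,\omega(|z|)}\longrightarrow+\infty\qquad\text{as }|z|\to0,\ z\in X\setminus\{0\}.\tag{2.3}$$

**H(D):** For a.a. $t\in T$, every triple $(t,x,u)$ with $x\in X$ and $\hat L^{**}(t,x,u)<\hat L(t,x,u)$ is restoring.

We close this section with a standard property of the state equation.

**Lemma 2.4.** *Assume $H(A)$, and let $I=[t_0,t_1]\subseteq T$ and $\xi\in H$. For $f\in L^{p'}(I;H)$, the problem $x'+A(t,x)=f$, $x(t_0)=\xi$, has a unique solution $S(f)\in W_p(I)$. If $f_n\rightharpoonup f$ in $L^{p'}(I;H)$, then $S(f_n)\to S(f)$ in $C(I;H)$.*

*Proof.* For existence and uniqueness see [21, Chapter 30]. Write $x_n=S(f_n)$ and $x=S(f)$. By $H(A)$, the sequence $\{x_n\}$ is bounded in $W_p(I)$. Hence every subsequence has a further subsequence converging in $L^p(I;H)$ to some $y$. Monotonicity gives
$$\tfrac12|x_n(t)-x(t)|^2\le\int_{t_0}^t(f_n-f,x_n-y)+\int_{t_0}^t(f_n-f,y-x).$$
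The first integral tends to zero uniformly in $t$. The second tends to zero pointwise and is equicontinuous in $t$, so it also tends to zero uniformly. ∎

## 3. Admissible relaxation

The standing hypotheses are in force in this section. Fix $R$ such that $\|x\|_{C(T;H)}\le R-1$ for all $(x,u)\in P_c$. In the constructions below we compose $g,G,U,L$ with the nonexpansive radial retraction of $H$ onto $\{|x|\le R\}$. The estimates in $H(G)$ and $H(U)$ then hold on all of $H$, and we drop the index $R$. The sets $P$ and $P_c$ keep their original meaning. The truncation has no effect on states within distance $1$ of a relaxed state.

We give $Y\times\mathbb R$ the norm $\|u\|_Y+|\ell|$ and set
$$\Gamma(t,x)=\{(u,L(t,x,u)):u\in U(t,x)\},\qquad\Gamma_c(t,x)=\overline{\operatorname{conv}}\,\Gamma(t,x).$$
These sets are closed and bounded in norm by some $\beta\in L^1(T)$, and $\Gamma_c(t,x)$ is weakly compact. Therefore the projection of $\Gamma_c(t,x)$ onto $Y$ is $\overline{\operatorname{conv}}\,U(t,x)$, and the closed convex hull of the epigraph of $\hat L(t,x,\cdot)$ is $\Gamma_c(t,x)+(\{0\}\times\mathbb R_+)$. Thus

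$$\hat L^{**}(t,x,u)=\min\{\ell:(u,\ell)\in\Gamma_c(t,x)\},\qquad\min\emptyset=+\infty.\tag{3.1}$$

For measurable $x(\cdot)$, a Castaing representation of $U(\cdot,x(\cdot))$ shows that $\Gamma(\cdot,x(\cdot))$ and $\Gamma_c(\cdot,x(\cdot))$ are measurable. So is $\hat L^{**}(\cdot,x(\cdot),u(\cdot))$ for measurable $u$, since both conjugations reduce to countable suprema.

For $\varepsilon>0$, let $\mu(t,\varepsilon)$ be the supremum of $\|u-v\|_Y+|L(t,x,u)-L(t,y,v)|$ over
$$|x-y|\le\varepsilon,\qquad\|u\|_Y,\|v\|_Y\le M,\qquad\|u-v\|_Y\le\vartheta\omega(\varepsilon)+\varepsilon.$$
This function is measurable in $t$ and nondecreasing in $\varepsilon$. By $H(L)$, dominated convergence and $H(U)$,

$$\lim_{\varepsilon\to0}\int_0^b\mu(t,\varepsilon)\,dt=0,\qquad h(\Gamma_c(t,x),\Gamma_c(t,y))\le\mu(t,\varepsilon)\ \text{ if }|x-y|\le\varepsilon.\tag{3.2}$$

**Proposition 3.1.** *Problem (2.2) has an optimal pair.*

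*Proof.* Take a minimizing sequence $(x_n,u_n)$. Put $\ell_n=\hat L^{**}(\cdot,x_n,u_n)$ and $f_n=g(\cdot,x_n)+G(\cdot,x_n)u_n$. Then $|\ell_n|\le\beta$ and $|f_n|\le(1+M)a$. Along a subsequence,
$$u_n\rightharpoonup u\ \text{in }L^2(T;Y),\qquad\ell_n\rightharpoonup\ell\ \text{in }L^1(T),\qquad f_n\rightharpoonup f\ \text{in }L^{p'}(T;H).$$
By Lemma 2.4, $x_n\to x=S(f)$ uniformly. Hypothesis $H(G)$ and (2.1) give $f=g(\cdot,x)+G(\cdot,x)u$.

The functional $w\mapsto\int_0^b\operatorname{dist}(w(t),\Gamma_c(t,x(t)))\,dt$ is convex and continuous on $L^1(T;Y\times\mathbb R)$, hence weakly lower semicontinuous. By (3.2) it tends to zero along $(u_n,\ell_n)$. So $(u(t),\ell(t))\in\Gamma_c(t,x(t))$ a.e. Consequently $(x,u)\in P_c$, and by (3.1) its relaxed cost is at most $\int_0^b\ell\,dt=m_r$. ∎

An *original pair on $I$* is a pair $(x,u)\in W_p(I)\times L^\infty(I;Y)$ that satisfies the truncated state equation and $u(t)\in U(t,x(t))$ a.e. on $I$. For such a pair we write $w=(u,L(\cdot,x,u))$. The next result realizes a feedback rule by an original pair.

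**Proposition 3.2.** *Let $I=[t_0,t_1]\subseteq T$ and $\xi\in H$. Let $\varphi:I\times H\times Y\to\mathbb R$ be measurable in $t$ and continuous in $(x,u)$. Suppose that for a.a. $t$ and all $x$ there is $u\in U(t,x)$ with $\varphi(t,x,u)<0$. Then there is an original pair on $I$ with $x(t_0)=\xi$ and $\varphi(t,x(t),u(t))\le0$ a.e.*

*Proof.* The set $\mathcal B=\{f\in L^{p'}(I;H):|f|\le(1+M)a\text{ a.e.}\}$ is convex, and it is compact and metrizable in the weak topology. By Lemma 2.4, $\mathcal K=S(\mathcal B)$ is compact in $C(I;H)$. For $x\in\mathcal K$, let
$$\mathcal N(x)=\{u\in L^1(I;Y):u(t)\in U(t,x(t))\text{ and }\varphi(t,x(t),u(t))<0\text{ a.e.}\}.$$
This set is nonempty and decomposable.

Let $x_n\to x$ in $\mathcal K$ and $u\in\mathcal N(x)$. Choose measurable $v_n(t)\in U(t,x_n(t))$ with
$$\|v_n(t)-u(t)\|_Y<\vartheta\omega(|x_n(t)-x(t)|)+1/n.$$
For a.a. $t$ we have $\varphi(t,x_n(t),v_n(t))<0$ for all large $n$. On the set where this inequality fails, replace $v_n$ by an element of $\mathcal N(x_n)$. The resulting functions belong to $\mathcal N(x_n)$ and converge to $u$ a.e., hence in $L^1$. Thus $\mathcal N$ is lower semicontinuous, and so is $x\mapsto\overline{\mathcal N(x)}$.

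Lemma 2.2 gives a continuous selection $\gamma$ of the latter. By Lemma 2.4 and dominated convergence,
$$f\mapsto g(\cdot,S(f))+G(\cdot,S(f))\gamma(S(f))$$
is a continuous self-map of $\mathcal B$. It has a fixed point $f$ by the Schauder–Tychonoff theorem. Put $x=S(f)$ and $u=\gamma(x)$. Since $u$ is an a.e. limit of elements of $\mathcal N(x)$, the pair $(x,u)$ has the required properties. ∎

We now fix $(\hat x,\hat u)\in P_c$ and write
$$\hat w=(\hat u,\hat L^{**}(\cdot,\hat x,\hat u)),\qquad\hat G=G(\cdot,\hat x),\qquad\kappa=(1+M)k+\vartheta a\in L^1(T).$$
By (3.1), $\hat w(t)\in\Gamma_c(t,\hat x(t))$ a.e. If $(x,u)$ is an original pair on $I$ and $z=x-\hat x$, then subtracting the state equations gives, a.e. on $I$,

$$\frac12\frac d{dt}|z|^2\le-\langle A(t,x)-A(t,\hat x),z\rangle+(1+M)k\,\omega(|z|)|z|+\big(\hat G(u-\hat u),z\big).\tag{3.3}$$

**Proposition 3.3.** *Let $I=[t_0,t_1]\subseteq T$. There are original pairs $(x_n,u_n)$ on $I$ with $x_n(t_0)=\hat x(t_0)$ such that $|x_n-\hat x|$ converges uniformly to a function $r$ satisfying*

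$$\Psi(r(t))\le\int_{t_0}^t\kappa\qquad\text{for all }t\in I.\tag{3.4}$$

*Moreover, for every $\varepsilon>\max_Ir$,*
$$\limsup_{n\to\infty}\|w_n-\hat w\|_{w,I}\le\int_I\mu(t,\varepsilon)\,dt.$$

*Proof.* Lemma 2.1 gives selections $\zeta_n=(v_n,L(\cdot,\hat x,v_n))$ of $\Gamma(\cdot,\hat x)$ with $\|\zeta_n-\hat w\|_{w,I}\to0$. Apply Proposition 3.2 with $\xi=\hat x(t_0)$ and
$$\varphi(t,x,u)=\|u-v_n(t)\|_Y-\vartheta\omega(|x-\hat x(t)|)-1/n.$$
Denote the resulting pair by $(x_n,u_n)$. Since $x_n\in\mathcal K$, we may assume that $z_n=x_n-\hat x$ converges uniformly to some $z\in W_p(I)$. Put $r=|z|$.

By (3.3) and monotonicity,
$$\frac12\frac d{dt}|z_n|^2\le\kappa\,\omega(|z_n|)|z_n|+\frac an|z_n|+\big(\hat G(v_n-\hat u),z_n\big).$$
By (2.1) and the uniform convergence of $z_n$, the integral of the last term over any subinterval tends to zero. Hence $\frac12(r^2)'\le\kappa\,\omega(r)r$ a.e. On the set $\{r>0\}$, the function $r$ is locally absolutely continuous and $r'/\omega(r)\le\kappa$. Integrating from the last zero of $r$ before $t$ gives (3.4).

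If $\varepsilon>\max_I r$, then $\|w_n(t)-\zeta_n(t)\|\le\mu(t,\varepsilon)$ a.e. for all large $n$. This proves the last assertion. ∎

For an Osgood modulus, (3.4) forces $r=0$. Otherwise an error may remain, and we remove it by steering. Consider the measurable set
$$E=\{t:\hat w(t)\notin\Gamma(t,\hat x(t))\}.$$
Up to a null set, this is the set where $\hat L^{**}(t,\hat x(t),\hat u(t))<\hat L(t,\hat x(t),\hat u(t))$.

**Proposition 3.4.** *Suppose that $\Psi(1)<\infty$ and that $(t,\hat x(t),\hat u(t))$ is restoring for a.a. $t\in E$. Then a.e. $\tau\in E$ has the following property. For every $\varepsilon\in(0,1]$ and all sufficiently small $\delta>0$, there is an original pair on $I=[\tau-\delta,\tau]$ such that $x=\hat x$ at both endpoints of $I$ and*

$$\max_I|x-\hat x|\le\varepsilon,\qquad\|w-\hat w\|_{w,I}\le\int_I\big(\mu(t,\varepsilon)+\varepsilon\big)\,dt.\tag{3.5}$$

*Proof.* **Step 1: choice of parameters.** For $i,j\in\mathbb N$ and a.a. $t\in T$, define
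$$\eta_{ij}(t)=\min\Big\{i,\ \inf_{z\in X,\ 0<|z|<1/j}\frac{D(t,\hat x(t),\hat u(t);z)}{|z|\,\omega(|z|)}\Big\}\in[0,i].$$
The monotone hemicontinuous map $A(t,\cdot)$ is demicontinuous, so the quotient is continuous in $z\in X\setminus\{0\}$. The infimum can therefore be taken over a fixed countable set, and $\eta_{ij}$ is measurable.

Let $\tau\in E$, $\tau>0$, be a time at which the triple is restoring and which is a Lebesgue point of $\kappa$, $\beta$ and all $\eta_{ij}$. Almost every point of $E$ is of this kind. Choose successively $\theta\in(0,1)$, $i$ and $j$ such that
$$4\theta\beta(\tau)<\varepsilon,\qquad\theta i>2(\kappa(\tau)+1),\qquad 1/j\le\varepsilon,\qquad\eta_{ij}(\tau)=i.$$
The last choice is possible by (2.3). Put
$$\Phi(t)=\int_t^\tau(\eta_{ij}-\kappa-1),\qquad t_0=\tau-\delta,\qquad t_1=\tau-\theta\delta.$$
As $t\uparrow\tau$, the quotient $\Phi(t)/(\tau-t)$ tends to $i-\kappa(\tau)-1$. Also $\theta(i-\kappa(\tau)-1)>\kappa(\tau)+1$. Hence, for all small $\delta$,

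$$0<\Phi<\Psi(1/j)\ \text{ on }[t_1,\tau),\qquad\int_{t_0}^\tau\kappa<\Phi(t_1),\qquad2\int_{t_1}^\tau\beta<\frac{\varepsilon\delta}2.\tag{3.6}$$

**Step 2: chattering on $[t_0,t_1]$.** Apply Proposition 3.3 on this interval. By (3.4) and (3.6), its limit function satisfies $\max\Psi(r)<\Phi(t_1)$. In particular $\max r<1/j\le\varepsilon$. Taking $n$ large, we obtain an original pair on $[t_0,t_1]$ with $x(t_0)=\hat x(t_0)$ and

$$\max_{[t_0,t_1]}\Psi(|x-\hat x|)<\Phi(t_1),\qquad\|w-\hat w\|_{w,[t_0,t_1]}\le\int_{t_0}^{t_1}\mu(t,\varepsilon)\,dt+\frac{\varepsilon\delta}2.\tag{3.7}$$

**Step 3: steering on $[t_1,\tau]$.** Put $d(t)=\Psi^{-1}(\Phi(t)/2)$, which is positive for $t<\tau$. For $y\in H$ and $z=y-\hat x(t)$, define
$$
\begin{aligned}
\varphi(t,y,u)={}&\big(\hat G(t)(u-\hat u(t)),z\big)+\sup_{v\in U(t,\hat x(t))}\big(\hat G(t)(\hat u(t)-v),z\big)\\
&-\vartheta a(t)\,\omega(|z|)|z|-d(t)\,\omega(d(t)).
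\end{aligned}
$$
This function is measurable in $t$ and continuous in $(y,u)$. Given $t<\tau$ and $y$, choose $v$ that nearly attains the supremum. Then choose $u\in U(t,y)$ with $\|u-v\|_Y\le\vartheta\omega(|z|)$ up to an arbitrarily small error. Since $d(t)\omega(d(t))>0$, we can achieve $\varphi(t,y,u)<0$.

Proposition 3.2 therefore continues our pair from $x(t_1)$ to the interval $[t_1,\tau]$, with $\varphi(t,x(t),u(t))\le0$ a.e. Now write $z=x-\hat x$ and $r=|z|$. By (3.3),
$$\tfrac12(r^2)'\le-D(t,\hat x,\hat u;z)+\kappa\,\omega(r)r+d\,\omega(d)\quad\text{a.e. on }[t_1,\tau].$$
Where $\Phi/2<\Psi(r)<\Phi$, we have $d<r<1/j$. There $D\ge\eta_{ij}\,r\omega(r)$ and $d\omega(d)\le r\omega(r)$. Dividing by $r\omega(r)$ gives

$$\frac d{dt}\Psi(r)\le-\eta_{ij}+\kappa+1=\Phi'\qquad\text{a.e. on }\{\Phi/2<\Psi(r)<\Phi\}.\tag{3.8}$$

By (3.7), $\Psi(r)-\Phi$ is negative at $t_1$. Suppose it has a first zero $t_*<\tau$. Since $\Phi(t_*)>0$, inequality (3.8) applies on a left neighbourhood of $t_*$. There $\Psi(r)-\Phi$ is negative and nonincreasing, which contradicts its vanishing at $t_*$.

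Hence $\Psi(r)<\Phi$ on $[t_1,\tau)$. It follows that $r\le\varepsilon$ on this interval and, since $\Phi(\tau)=0$, that $r(\tau)=0$. Finally, $\|w-\hat w\|\le2\beta$ on $[t_1,\tau]$, so (3.6) and (3.7) yield (3.5). ∎

**Proposition 3.5.** *Under the assumptions of Proposition 3.4, let $\rho:T\to[0,\infty)$ be continuous and positive a.e., and let $\varepsilon\in(0,1]$. Then there is $(x,u)\in P$ with*
$$|x(t)-\hat x(t)|\le\min\{\varepsilon,\rho(t)\}\ \text{ for all }t\in T,\qquad\|w-\hat w\|_w\le\int_0^b\big(\mu(t,\varepsilon)+\varepsilon\big)\,dt.$$

*Proof.* For a.a. $\tau\in E$, apply Proposition 3.4 with $\min\{\varepsilon,\rho(\tau)/2\}$ in place of $\varepsilon$. Keep only those intervals $[\tau-\delta,\tau]$ on which $\rho\ge\rho(\tau)/2$. They form a Vitali cover of almost all of $E$. Hence an at most countable disjoint family $\{I_j\}$ of them covers $E$ up to a null set.

On each $I_j$, let $(x,u)$ be the pair given by Proposition 3.4. Elsewhere put $(x,u)=(\hat x,\hat u)$. Let $(x^N,u^N)$ be obtained by making only the first $N$ replacements, and let $f^N$ and $f$ be the corresponding right-hand sides of the state equation.

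The endpoint values match, so $x^N\in W_p(T)$ and $x^N=S(f^N)$ with initial value $x_0$. By dominated convergence, $f^N\to f$ in $L^{p'}(T;H)$. Also $x^N(t)\to x(t)$ for every $t$. Lemma 2.4 now gives $x=S(f)$.

Almost every $t$ outside $\bigcup_jI_j$ lies outside $E$. At such times $u(t)\in U(t,x(t))$ and $w(t)=\hat w(t)$. Since $|x-\hat x|\le1$, the truncation is inactive, and so $(x,u)\in P$. The bound on $x-\hat x$ holds by construction. The other bound follows from (3.5) and $\|w-\hat w\|_w\le\sum_j\|w-\hat w\|_{w,I_j}$. ∎

**Theorem 3.6.** *Assume $H(A)$, $H(G)$, $H(U)$, $H(L)$ and $H_0$. Assume also that $\omega$ is an Osgood modulus or that $H(D)$ holds. Then:*

(i) *The relaxed problem (2.2) has an optimal pair, and $m=m_r$.*

(ii) *For every $(\hat x,\hat u)\in P_c$ there are pairs $(x_n,u_n)\in P$ such that*

$$\sup_{t\in T}|x_n(t)-\hat x(t)|+\|u_n-\hat u\|_w+\big\|L(\cdot,x_n,u_n)-\hat L^{**}(\cdot,\hat x,\hat u)\big\|_w\to0.\tag{3.9}$$

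(iii) *Suppose that $H(D)$ holds and $\omega$ is not an Osgood modulus. Then, for any continuous $\rho:T\to[0,\infty)$ that is positive a.e., the pairs in* (ii) *can be chosen with $|x_n(t)-\hat x(t)|\le\rho(t)$ for all $t\in T$.*

*Proof.* If $\omega$ is an Osgood modulus, apply Proposition 3.3 with $I=T$. By (3.4) we have $r=0$. So the pairs belong to $P$ for large $n$, and (3.9) follows from (3.2).

If $\omega$ is not an Osgood modulus, then $H(D)$ holds. Since $\hat x(t)\in X$ a.e., Proposition 3.5 applies. Taking $\varepsilon=1/n$ and using (3.2), we obtain (ii) and (iii).

Finally, Proposition 3.1 gives an optimal relaxed pair. Applying (ii) to it gives $m\le m_r$, and hence $m=m_r$. ∎

**Remark 3.7.** In case (iii), the choice $\rho(t)=|t-t_*|$ shows that the original and relaxed reachable sets coincide at every time $t_*\in T$. Likewise, the two infima remain equal under an arbitrary terminal constraint. Locally Lipschitz data satisfy $H(G)$ and $H(U)$ with $\omega(r)=r^\alpha$ for every $\alpha\in(0,1)$. So (iii) also strengthens the conclusion of [11, Theorem 3.5] whenever $H(D)$ holds for one such $\alpha$.

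## 4. Examples and sharpness

Hypothesis $H(D)$ is easy to check when convexification acts only in the interior of the control sets.

**H(∂):** For a.a. $t$ and all $x$, we have $\hat L^{**}(t,x,\cdot)=\hat L(t,x,\cdot)$ on the boundary of $\overline{\operatorname{conv}}\,U(t,x)$ in $Y$.

**Lemma 4.1.** *Assume $H(U)$ and $H(L)$. If every boundary point of every set $\overline{\operatorname{conv}}\,U(t,x)$ is strongly exposed, then $H(\partial)$ holds. In particular, it holds if $Y$ is uniformly convex and these sets are balls.*

*Proof.* Let $q\in Y^*$ strongly expose the boundary point $u$. Then $\langle q,u-v\rangle$ is nonnegative for $v\in U(t,x)$. For each $\varepsilon>0$, it is bounded away from zero when $\|v-u\|_Y\ge\varepsilon$.

By (3.1), $(u,\hat L^{**}(t,x,u))$ is a limit of convex combinations of points $(v,L(t,x,v))$ with $v\in U(t,x)$. Applying $q$, we see that the total weight of the points with $\|v-u\|_Y\ge\varepsilon$ tends to zero. The set $U(t,x)$ is closed, and $L(t,x,\cdot)$ is bounded and continuous on it. Hence $u\in U(t,x)$ and $\hat L^{**}(t,x,u)=L(t,x,u)$. ∎

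This covers spheres, shells and balls with interior holes, with state-dependent centre and radius, and with any cost satisfying $H(L)$.

**Corollary 4.2.** *Assume the standing hypotheses and $H(\partial)$. Then $H(D)$ holds, and so Theorem 3.6 applies, in each of the following cases.*

(a) *Each $G(t,x)$ is onto $H$, and $\omega$ is arbitrary.*

(b) *There are $s,c>0$ and a positive self-adjoint operator $\Lambda$ in $H$ with bounded inverse such that $X\subseteq\operatorname{dom}\Lambda^{1/2}$,*
$$\langle A(t,x+z)-A(t,x),z\rangle\ge c|\Lambda^{1/2}z|^2\quad\text{for }x,z\in X,$$
*the range of each $G(t,x)$ contains $\operatorname{dom}\Lambda^s$, and $\omega(r)=o(r^{s/(1+s)})$ as $r\to0$.*

*Proof.* Let $\hat L^{**}(t,x,u)<\hat L(t,x,u)$. By $H(\partial)$, the set $\overline{\operatorname{conv}}\,U(t,x)$ contains a ball of some radius $\eta>0$ about $u$. So the supremum in (1.2) is at least $\eta\|G(t,x)^*z\|_{Y^*}$. The positive constants below may depend on $(t,x,u)$.

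In case (a), the open mapping theorem gives $\|G(t,x)^*z\|_{Y^*}\ge c'|z|$, and (2.3) follows.

In case (b), the closed graph theorem shows that $\Lambda^{-s}$ maps the unit ball of $H$ into the image under $G(t,x)$ of a bounded set. Hence $\|G(t,x)^*z\|_{Y^*}\ge c'|\Lambda^{-s}z|$. With $\sigma=s/(1+s)$, the spectral interpolation inequality and Young's inequality give
$$|z|^{1+\sigma}\le|\Lambda^{-s}z|^{1-\sigma}\,|\Lambda^{1/2}z|^{2\sigma}\le|\Lambda^{-s}z|+|\Lambda^{1/2}z|^2.$$
Thus $D(t,x,u;z)\ge c''|z|^{1+\sigma}$, and (2.3) follows. ∎

In case (b) one may take $G=\Lambda^{-s}$, with $\Lambda$ the Dirichlet Laplacian on a bounded domain. The convexified velocity sets are then compact in $H$, so they have no interior points.

The next result shows that neither the bound on $\omega$ nor hypothesis $H(\partial)$ can be omitted. Its second part is a variant of the construction of Pliś [16].

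**Proposition 4.3.** *Let $H=Y=L^2(0,\pi)$, $X=H^1_0(0,\pi)$, and let $A=\Lambda=-\Delta$ with Dirichlet conditions. Take $x_0=0$, $b=4$ and $L(t,x,u)=|x|$.*

(i) *Let $s>0$, let $G=\Lambda^{-s}$, and let $U$ be the unit sphere. There is a bounded map $g:H\to H$, Hölder continuous with exponent $\sigma=s/(1+s)$, for which $m_r=0$ and $m\ge1$.*

(ii) *Let $\omega$ be any concave non-Osgood modulus and let $G$ be the identity. There are a hemisphere $U$ and a map $g$ for which the standing hypotheses hold and $m_r=0<m$.*

*Proof.* For $j\ge0$, let $e_j$ be a normalized eigenfunction of $\Lambda$ with eigenvalue $\lambda_j=4^j$. In both examples we shall have $g(0)=0$ and $0\in\overline{\operatorname{conv}}\,U$. So $(0,0)\in P_c$ and $m_r=0$. On the other hand, no original state vanishes on an interval, since this would give $Gu=0$ with $|u|=1$.

(i) Put $r_j=4^{-j(1+s)}$, so that $r_j^\sigma=\lambda_jr_j=\lambda_j^{-s}$. Define
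$$g(x)=4\sum_{j\ge0}r_j^\sigma\min\{1,|x|/r_{j+1}\}\,e_j.$$
This map is bounded. With $d=|x-y|>0$, summing two geometric series gives
$$|g(x)-g(y)|\le4\sum_{r_{j+1}\le d}r_j^\sigma+4d\sum_{r_{j+1}>d}\frac{r_j^\sigma}{r_{j+1}}\le Cd^\sigma.$$

Let $(x,u)\in P$ and $y_j=(x,e_j)$. Then
$$y_j'=\lambda_j\Big(-y_j+4r_j\min\{1,|x|/r_{j+1}\}+r_j(u,e_j)\Big).$$
Hence $y_j\ge-r_j$ on $T$, and

$$y_j'\ge\lambda_j(3r_j-y_j)\quad\text{a.e. on }\{|x|\ge r_{j+1}\}.\tag{4.1}$$

Suppose that $|x|\ge r_{j+1}$ on $[t,t+2/\lambda_j]\subseteq T$. Then
$$y_j(t+2/\lambda_j)\ge(3-4e^{-2})r_j>r_j.$$
As long as $y_j\ge r_j$, inequality (4.1) remains valid, and it prevents $y_j$ from returning to $r_j$. Therefore $|x|>r_j$ on $[t+2/\lambda_j,4]$.

Choose $t<1/3$ with $x(t)\ne0$. By continuity, the supposition above holds for some large $j$. We can then repeat the argument for $j-1,\dots,0$. Since $\sum_{j\ge0}2/\lambda_j=8/3$, we obtain $|x|>r_0=1$ on $[3,4]$. Thus $m\ge1$.

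(ii) Take
$$U=\{u:|u|=1,\ (u,e_0)\ge0\},\qquad g(x)=\big(\omega(|x|)+(x,e_0)\big)e_0.$$
By concavity, $\omega$ is subadditive, grows at most linearly, and dominates a positive multiple of $r$ on bounded intervals. So $H(G)$ holds, and $H_0$ follows from Remark 2.3.

For $(x,u)\in P$, the function $y=(x,e_0)$ satisfies $y'\ge\omega(|x|)$. Hence $y(t)>0$ for $t>0$, and $y'\ge\omega(y)$. It follows that $|x(t)|\ge y(t)\ge\Psi^{-1}(t)$. Therefore $m\ge\int_0^4\Psi^{-1}(t)\,dt>0$. ∎

## 5. The three-dimensional Navier–Stokes equations

Part (iii) of Theorem 3.6 lets us work separately on disjoint time intervals. We use this to treat Leray–Hopf solutions, for which no uniqueness theorem is available. For non-uniqueness with a singular force, see Albritton–Brué–Colombo [1].

Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain. Let $H$ and $X$ be the closures of the solenoidal test fields in $L^2$ and $H^1_0$, with $\|x\|=\|\nabla x\|_{L^2}$. Let $\Lambda$ be the Stokes operator and set $\langle B(x,y),z\rangle=\int_\Omega(x\cdot\nabla)y\cdot z$. Then

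$$\langle B(x,z),z\rangle=0,\qquad|\langle B(x,y),z\rangle|\le C\|x\|\,\|y\|\,|z|^{1/2}\|z\|^{1/2}.\tag{5.1}$$

With $Y=H$, $s\ge0$ and $g\in L^\infty(T;H)$, we consider

$$x'+\Lambda x+B(x,x)=f:=g+\Lambda^{-s}u,\qquad x(0)=x_0\in H,\qquad u(t)\in U.\tag{5.2}$$

A *Leray–Hopf solution* is a weakly continuous function $x:T\to H$, with $x\in L^2(T;X)$ and $x(0)=x_0$, that has the following two properties. For each $\phi\in X$, the function
$$\mathcal M_\phi(t)=(x(t),\phi)+\int_0^t\langle\Lambda x+B(x,x)-f,\phi\rangle$$
is constant. For $t_0=0$ and for a.a. $t_0\in T$, the function
$$\mathcal E(t)=\tfrac12|x(t)|^2+\int_0^t\big(\|x\|^2-(f,x)\big)$$
satisfies $\mathcal E(t)\le\mathcal E(t_0)$ for all $t\ge t_0$.

We use the following classical facts (see Sohr [17] and Temam [18]).

**(N1)** Leray–Hopf solutions exist for every $f\in L^\infty(T;H)$. Suppose that $f_n$ is bounded in $L^\infty(T;H)$ and $f_n\rightharpoonup f$ in $L^2(T;H)$. Then any corresponding Leray–Hopf solutions are uniformly bounded in $H$. A subsequence converges in $L^2(T;H)$, and in $H$ for a.a. $t$, to a Leray–Hopf solution with force $f$. This is the Aubin–Lions compactness argument of the existence proof.

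**(N2)** For every $K>0$ there are $\delta,N>0$ with the following property. Let $I=[t_0,t_1]$ have length at most $\delta$, let $\|\xi\|\le K$, and let $|f|\le K$ a.e. Then there is a strong solution $x\in C(I;X)\cap L^2(I;\operatorname{dom}\Lambda)$ with $x(t_0)=\xi$ and $\max_I\|x\|\le N$. It satisfies the energy equality. Every Leray–Hopf solution with the same force that equals $\xi$ at $t_0$, and satisfies the energy inequality from $t_0$, coincides with it on $I$.

**Theorem 5.1.** *Let $U\subseteq H$ be a closed set whose closed convex hull is a ball, and let $L$ satisfy $H(L)$. Define $P$, $P_c$, $m$ and $m_r$ using the Leray–Hopf solutions of (5.2). Then the relaxed problem has an optimal pair and $m=m_r$. Moreover, for every $(\hat x,\hat u)\in P_c$ and every continuous $\rho\ge0$ that is positive a.e., there are pairs $(x_n,u_n)\in P$ satisfying (3.9) and $|x_n-\hat x|\le\rho$ on $T$.*

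*Proof.* An optimal relaxed pair is obtained as in Proposition 3.1, with (N1) in place of Lemma 2.4. By dominated convergence, the argument with $\Gamma_c$ needs only a.e. convergence of the states. It remains to construct the approximations, which also give $m=m_r$.

**Step 1: a monotone equation.** We use the cut-off of Caraballo–Real–Kloeden [3]. For $N>0$, put
$$\chi(x)=\frac{N}{\max\{N,\|x\|\}},\qquad B_N(x)=\chi(x)B(x,x).$$
Let $z=x-y$, and assume by symmetry that $\|y\|\le\|x\|$. Then
$$\langle B_N(x)-B_N(y),z\rangle=\chi(x)\langle B(z,y),z\rangle+(\chi(x)-\chi(y))\langle B(y,y),z\rangle.$$
We have $\chi(x)\|y\|\le N$ and $|\chi(x)-\chi(y)|\,\|y\|^2\le N\|z\|$. So (5.1) gives, for some $\lambda=\lambda(N)>0$,

$$|\langle B_N(x)-B_N(y),z\rangle|\le2CN|z|^{1/2}\|z\|^{3/2}\le\tfrac12\|z\|^2+\lambda|z|^2.\tag{5.3}$$

Also $B_N:X\to X^*$ is continuous and has linear growth. Thus $A_N=\Lambda+B_N+\lambda\,\mathrm{id}$ satisfies $H(A)$ with $p=2$, and $\langle A_N(x)-A_N(y),z\rangle\ge\frac12\|z\|^2$.

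Take $\omega(r)=r^\alpha$ with $s/(1+s)<\alpha<1$. By Remark 2.3, Lemma 4.1 and Corollary 4.2, all parts of Theorem 3.6 apply, on any subinterval of $T$, to

$$x'+A_N(x)=g+\lambda x+\Lambda^{-s}u.\tag{5.4}$$

**Step 2: local approximation.** Fix $\varepsilon>0$. For a.a. $t_0$, we have $\hat x(t_0)\in X$, and $\hat x$ satisfies the energy inequality from $t_0$. Choose $K$ bounding $\|\hat x(t_0)\|$ and all relaxed forces, and take $\delta,N$ from (N2).

On every $I=[t_0,t_1]\subseteq T$ of length at most $\delta$, the function $\hat x$ is a strong solution with $\|\hat x\|\le N$. So it solves (5.4) there. Theorem 3.6 gives an original pair $(x,u)$ of (5.4) on $I$ with
$$|x(t)-\hat x(t)|\le\min\{\varepsilon,\rho(t),\operatorname{dist}(t,\partial I)\},\qquad\|w-\hat w\|_{w,I}\le\varepsilon|I|.$$
The strong Navier–Stokes solution with control $u$ and initial value $\hat x(t_0)$ is bounded by $N$ in $X$, so it too solves (5.4). By (5.3) and Gronwall's inequality, it equals $x$. Thus $x$ is a strong Navier–Stokes solution on $I$.

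**Step 3: gluing.** By Vitali's theorem, an at most countable disjoint family of such intervals $I_j$ covers almost all of $T$. Define $(x,u)$ by Step 2 on each $I_j$, and put $x=\hat x$ elsewhere. Then $|x-\hat x|\le\min\{\varepsilon,\rho\}$ and $\|w-\hat w\|_w\le\varepsilon b$.

On $I_j$, both $x$ and $\hat x$ are strong solutions, and their endpoint values agree. Hence the integrands in $\mathcal E$ and $\mathcal M_\phi$ have the same integrals over $I_j$ for the two pairs. Summing the identities for $\mathcal E$ shows that $x\in L^2(T;X)$, because the terms containing the forces are bounded.

It follows that the functions $\mathcal E$ and $\mathcal M_\phi$ of $(x,u)$ agree with those of $(\hat x,\hat u)$ at every $t$ outside the interiors of the $I_j$. On each $I_j$ all these functions are constant, so they agree on the whole of $T$. Thus $x$ inherits the weak equation and all the energy inequalities of $\hat x$. It is weakly continuous because it is bounded in $H$ and each $\mathcal M_\phi$ is constant. Therefore $(x,u)\in P$, and taking $\varepsilon=1/n$ completes the proof. ∎

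## References

[1] D. Albritton, E. Brué and M. Colombo, Non-uniqueness of Leray solutions of the forced Navier–Stokes equations, *Ann. of Math.*, 196 (2022), 415–455.

[2] V. Barbu, *Analysis and Control of Nonlinear Infinite Dimensional Systems*, Academic Press, Boston, 1993.

[3] T. Caraballo, J. Real and P. E. Kloeden, Unique strong solutions and V-attractors of a three dimensional system of globally modified Navier–Stokes equations, *Adv. Nonlinear Stud.*, 6 (2006), 411–436.

[4] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, Boston, 1999.

[5] F. S. De Blasi and G. Pianigiani, Baire category and the weak bang-bang property for continuous differential inclusions, *Proc. Amer. Math. Soc.*, 138 (2010), 2413–2423.

[6] F. S. De Blasi and G. Pianigiani, Weak and generic bang-bang properties for continuous evolution inclusions and Baire's method, *NoDEA Nonlinear Differential Equations Appl.*, 20 (2013).

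[7] T. Donchev, Lower semicontinuous differential inclusions. One-sided Lipschitz approach, *Colloq. Math.*, 74 (1998), 177–184.

[8] T. Donchev, E. Farkhi and B. S. Mordukhovich, Discrete approximations, relaxation, and optimization of one-sided Lipschitzian differential inclusions in Hilbert spaces, *J. Differential Equations*, 243 (2007), 301–328.

[9] H. O. Fattorini and S. S. Sritharan, Optimal chattering controls for viscous flow, *Nonlinear Anal.*, 25 (1995), 763–797.

[10] A. Fryszkowski, Continuous selections for a class of non-convex multivalued maps, *Studia Math.*, 76 (1983), 163–174.

[11] L. Gasiński and N. S. Papageorgiou, Relaxation of optimal control problems driven by nonlinear evolution equations, *Evol. Equ. Control Theory*, 9 (2020).

[12] F. Hiai and H. Umegaki, Integrals, conditional expectations, and martingales of multivalued functions, *J. Multivariate Anal.*, 7 (1977), 149–182.

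[13] S. Hu and N. S. Papageorgiou, *Handbook of Multivalued Analysis. Vol. I: Theory*, Kluwer, Dordrecht, 1997.

[14] N. S. Papageorgiou, A relaxation theorem for differential inclusions in Banach spaces, *Tôhoku Math. J.*, 39 (1987), 505–517.

[15] G. Pianigiani, On the fundamental theory of multivalued differential equations, *J. Differential Equations*, 25 (1977), 30–38.

[16] A. Pliś, Trajectories and quasitrajectories of an orientor field, *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.*, 11 (1963), 369–370.

[17] H. Sohr, *The Navier–Stokes Equations. An Elementary Functional Analytic Approach*, Birkhäuser, Basel, 2001.

[18] R. Temam, *Navier–Stokes Equations. Theory and Numerical Analysis*, AMS Chelsea, Providence, 2001.

[19] A. A. Tolstonogov, Relaxation in non-convex optimal control problems described by first-order evolution equations, *Sb. Math.*, 190 (1999), 1689–1714.

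[20] A. A. Tolstonogov, Relaxation in an optimal control problem described by a coupled system with maximal monotone operators, *Sibirsk. Mat. Zh.*, 66 (2025), 287–315.

[21] E. Zeidler, *Nonlinear Functional Analysis and its Applications II/A, II/B*, Springer, New York, 1990.
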